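# Exact Thresholds for Semantic Drift in Multitask Signaling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

How well must an agent understand a language before it can be trained for reward without losing it? Jacob, Lewis and Andreas (2021) answered this question for one-parameter agents in a two-message signaling game: under multitask training, any initial accuracy above $1/2$ suffices. They left larger games and richer agents open. We solve the problem for unrestricted tabular agents, any number $n$ of messages and actions, and any family of tasks that assign a goal action to each observation. Their condition fails for every $n\ge3$. When the tasks are *balanced*, the exact threshold for projected gradient ascent with arbitrary step sizes is $(2n^2-4n+1)/(3n^2-5n)$. For exponentiated gradient it is $2/3$ whenever $n\ge3$. When the tasks are not balanced, no accuracy below $1$ is safe under either rule. We also show that a different instructor update restores the threshold $1/2$ for every vocabulary, and we extend the guarantee for projected gradient ascent to sampled rewards.

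## 1 Introduction

In a **latent language policy** (Andreas et al., 2018), an *instructor* describes a goal in words and an *executor* acts on the description. The words are useful to a human observer only as long as they keep their usual meanings. Task reward does not protect those meanings, since any consistent relabeling of the vocabulary earns the same reward. Joint training can therefore produce **semantic drift** (Lewis et al., 2017; Lee et al., 2019).

Jacob et al. (2021) proposed sharing one executor among instructors with different tasks. Their main theoretical result (their Proposition 2) concerns two observations, two messages, two actions and two tasks, with one scalar parameter per agent. If the instructors start alike and the executor initially obeys with probability above $1/2$, then gradient flow produces no drift, however poor the instructors are.

A third message changes the problem. Suppose that *push red* sometimes elicits blue, and *push green* sometimes elicits red. An instructor who wants red and currently says *push green* has little reason to switch. An instructor who wants blue may adopt *push red* faster, and the executor then learns that *push red* means blue. We determine exactly how much initial accuracy prevents this.

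- Section 3 gives the drift threshold of every task family under two standard update rules (Table 1). Above the threshold, no message ever loses accuracy, and training converges to the intended language with optimal reward. Below it, messages can permanently change meaning from an open set of initializations.
- Section 4 weakens the assumptions in two ways. Frank–Wolfe instructors need only accuracy above $1/2$, even when the vocabulary has synonyms. Projected gradient ascent tolerates slightly different instructors and gradients estimated from polynomially many episodes.

| Tasks | Update rule | $n=2$ | $n=3$ | any $n\ge3$ |
|---|---|---|---|---|
| balanced | projected gradient | $1/2$ | $7/12$ | $\frac{2n^2-4n+1}{3n^2-5n}$ |
| balanced | exponentiated gradient | $1/2$ | $2/3$ | $2/3$ |
| unbalanced | either of these | $1$ | $1$ | $1$ |
| balanced | Frank–Wolfe instructors | $1/2$ | $1/2$ | $1/2$ |

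*Table 1: The initial executor accuracy above which drift is impossible. The result of Jacob et al. (2021) is a special case of the top left entry.*

## 2 Background and Related Work

Signaling games are due to Lewis (1969). Most work on learning in these games asks whether *some* efficient code emerges. Urn reinforcement finds one in the binary game (Argiento et al., 2009). In larger games, both reinforcement and replicator dynamics can end in partial pooling (Pawlowitsch, 2008; Huttegger et al., 2010; Hu et al., 2011). Ananthakrishnan et al. (2026) give efficient algorithms with approximately optimal reward in a broader class of cooperative games. Drift concerns a different question, namely whether one *specified* code survives.

That is a question about basins of attraction. Panageas and Piliouras (2016) analyze basins of replicator dynamics in coordination games, and Hirota (2026) certifies subsets of basins from payoffs. Sahitaj et al. (2026) prove local convergence of first-order methods to strict separating equilibria of finite signaling games, with an explicit stability radius. Local results require both players to start near the target. Our instructors may start arbitrarily far from it, and our thresholds have matching lower bounds.

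Empirical remedies for drift include visual grounding (Lee et al., 2019) and iterated learning (Lu et al., 2020). Rita et al. (2022) find that relative learning speeds shape emergent languages, which is one reason to seek guarantees that hold for all step sizes. Sullivan and Koller (2026) prove that reinforcement learning from verifiable rewards permits unbounded language drift.

The closest work is Jacob et al. (2021). The shared executor, the shared instructor initialization and the notion of executor drift all come from that paper, and we know of no earlier extension of its guarantee beyond two messages. Training over relabelings of a game also appears in other-play (Hu et al., 2020), where the aim is coordination with unfamiliar partners.

## 3 Multitask Communication with Many Messages: Exact Thresholds

Fix $n\ge2$ and write $[n]=\{1,\dots,n\}$. A **multitask signaling game** consists of:

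- a finite set $O$ of **observations**, with probabilities $p(o)\ge p_{\min}>0$;
- **messages** $[n]$ and **actions** $[n]$, where message $m$ means *do action $m$*;
- $N$ **tasks**, where task $k$ has a goal map $g_k:O\to[n]$ and reward $R_k(o,a)=\mathbf 1[a=g_k(o)]$.

Task $k$ has its own instructor $I_k(m\mid o)$, and all tasks share an executor $E(a\mid m)$. These are arbitrary stochastic matrices. The objective is

$$
J=\frac1N\sum_{k,o,m,a}p(o)\,I_k(m\mid o)\,E(a\mid m)\,R_k(o,a).
$$

The tasks are **balanced** if, at every observation, each action is the goal of exactly $N/n$ tasks. For example, the $n$ cyclic shifts $g_k(o)=g(o)+k \pmod n$ of any goal map $g$ are balanced.

**Training.** All instructors share an initialization $I_k^0(\cdot\mid o)=q_o$. At step $t$, every row $x$ of every policy is simultaneously replaced by $P(x,u)$. Here $u=\alpha_t\nabla_xJ$ for instructor rows and $u=\beta_t\nabla_xJ$ for executor rows. The step sizes are any nonnegative numbers with $\sum_t\alpha_t=\sum_t\beta_t=\infty$. We study two rules:

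- **Projected gradient ascent (PGA):** $P(x,u)$ is the Euclidean projection of $x+u$ onto the probability simplex.
- **Exponentiated gradient (EG;** Kivinen and Warmuth, 1997**):** $P(x,u)_j\propto x_je^{u_j}$. This rule never changes a zero probability, so we require each $q_o$ to have full support.

By the **gradient flow** we mean the limit of PGA as $\alpha_t=\beta_t\to0$.

**Semantic drift.** The **accuracy** of an executor is $\operatorname{acc}(E)=\min_mE(m\mid m)$. A run **drifts** if $\liminf_t\operatorname{acc}(E^t)<1/2$. The policies are **literal** if $E(m\mid m)=1$ and $I_k(g_k(o)\mid o)=1$ for all $m,k,o$. Literal policies attain the optimal reward $J=1$.

The **drift threshold** of a game and a rule is the infimum of those $\theta\in[1/2,1]$ for which no run with $\operatorname{acc}(E^0)>\theta$ drifts, whatever the shared instructor initialization and the step sizes. Define

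$$
\theta_n=\frac{2n^2-4n+1}{3n^2-5n}=\frac23-\frac1{5n}-\frac1{15(3n-5)}. \tag{1}
$$

This sequence begins $\frac12,\frac7{12},\frac{17}{28}$ and increases to $\frac23$.

**Theorem 1.** *In any multitask signaling game with balanced tasks, the drift threshold of PGA is $\theta_n$. The drift threshold of EG is $1/2$ if $n=2$ and $2/3$ if $n\ge3$. If the tasks are not balanced, both thresholds are $1$.*

In particular, the smallest number of tasks that can give a threshold below $1$ is exactly $n$. The theorem follows from the next four propositions, which are proved in Appendix A.

**Above the threshold.** With enough initial accuracy, no message loses accuracy even temporarily.

**Proposition 1.** *Suppose the tasks are balanced, $\operatorname{acc}(E^0)\ge\theta_n$, and $\gamma_0:=2\operatorname{acc}(E^0)-1>0$. Under PGA, each $E^t(m\mid m)$ is nondecreasing, and the policies become literal after finitely many steps. With constant step sizes $\alpha,\beta$, this takes at most*

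$$
\left\lceil\frac{2N}{\alpha\gamma_0p_{\min}}\right\rceil+\left\lceil\frac n\beta\right\rceil
$$

*steps. Monotonicity and convergence in finite time also hold for the gradient flow.*

To recover the result of Jacob et al., take $n=2$, two equally likely observations, the two bijective goal maps, and policy matrices with equal diagonal entries. The gradient flow is then their system run at half speed, and our hypothesis becomes their condition $\operatorname{acc}(E^0)>1/2$.

For EG we can also allow arbitrary real rewards. Call the rewards **exchangeable** if, for each $o$, the multiset of vectors $R_k(o,\cdot)$ is invariant under permutations of the actions. Any reward function generates such a family by relabeling its actions. For goal rewards, exchangeability is the same as balance.

**Proposition 2.** *Suppose the rewards are exchangeable, and either $\operatorname{acc}(E^0)\ge2/3$, or $n=2$ and $\operatorname{acc}(E^0)>1/2$. Under EG, each $E^t(m\mid m)$ is nondecreasing. For goal rewards, the policies converge to the literal ones.*

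Both proofs show that an instructor who wants action $m$ always sends message $m$ at least as often as an instructor who wants something else. For PGA the difficulty is that these two instructors visit different faces of the simplex, and each may drop and readopt messages as the executor changes.

**Below the threshold.** Say that there is **robust drift above $\theta$** if, from a nonempty open set of full-support initializations $(q,E^0)$ with $\operatorname{acc}(E^0)>\theta$, we have $E^t(a\mid m)\to1$ for some $a\ne m$.

**Proposition 3.** *Let $n\ge3$ and let the tasks be balanced.*

*(a) For every $\theta<\theta_n$, PGA has robust drift above $\theta$ for some constant step sizes.*

*(b) For every $\theta<2/3$, EG has robust drift above $\theta$ for all constant step sizes.*

*(c) PGA has robust drift above $1/2$ for all constant step sizes, and so does the gradient flow.*

Part (c) shows that the two-message guarantee fails in every larger game, under the dynamics for which it was originally proved.

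**Unbalanced tasks.** Having many different tasks is not enough.

**Proposition 4.** *Suppose the tasks are not balanced, and let $\theta<1$. Then PGA has robust drift above $\theta$ for some constant step sizes, and EG has robust drift above $\theta$ for all constant step sizes.*

## 4 Multitask Communication under Weaker Assumptions: Synonyms and Sampled Rewards

**Restoring the threshold 1/2.** In the examples behind Proposition 3, instructors increase their use of a message that is better than average but is not the best. A **Frank–Wolfe instructor** never does this. It replaces a row $x$ by $(1-\alpha_t)x+\alpha_te_j$, where $\alpha_t\in[0,1]$, $e_j$ is the $j$th unit vector, and $j$ is the first maximizer of $\nabla_xJ$. The update is due to Frank and Wolfe (1956) and also underlies conservative policy iteration (Kakade and Langford, 2002).

For this result, the messages may be any finite set with a meaning map $\mu$ onto the actions. Accuracy is then $\min_mE(\mu(m)\mid m)$.

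**Proposition 5.** *Suppose the tasks are balanced and $\operatorname{acc}(E^0)>1/2$. Let the instructors use Frank–Wolfe updates and the executor use PGA or EG. Then each $E^t(\mu(m)\mid m)$ is nondecreasing, and $J\to1$.*

**Learning from samples.** We return to the setting of Section 3. A margin above the threshold makes PGA tolerant of errors.

**Proposition 6.** *Suppose the tasks are balanced and $\operatorname{acc}(E^0)\ge\theta_n+\rho$ with $\rho>0$. For constant step sizes $\alpha,\beta$, put*

$$
T_1=\left\lceil\frac{4N}{\alpha\rho p_{\min}}\right\rceil,\qquad T=T_1+\left\lceil\frac{2n}\beta\right\rceil,\qquad \xi=\min\left\{\frac{\rho p_{\min}}{4N},\ \frac{\rho}{4\beta T_1(2+\alpha T_1)}\right\}.
$$

*Let each $I_k^0(\cdot\mid o)$ be within Euclidean distance $\xi$ of a distribution $q_o$. Run PGA for $T$ steps with an arbitrary error of Euclidean norm at most $\xi$ in each row's gradient. Then accuracy stays at least $\theta_n+\rho/2$, and the final policies are literal.*

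*With probability at least $1-\varphi$, sufficiently accurate gradients are obtained from $O\big(n^3\xi^{-2}\log(TNn|O|/\varphi)\big)$ sampled episodes per step.*

With $\alpha=\beta=1$, the total number of episodes is polynomial in $N$, $1/p_{\min}$, $1/\rho$ and $\log(1/\varphi)$. Both propositions are proved in Appendix B.

## 5 Conclusions

Multitask training protects meaning in signaling games of every size, provided that the tasks are balanced and the executor is accurate enough. For both gradient rules, accuracy $2/3$ always suffices, and no smaller constant works for all vocabulary sizes.

Two questions remain. The value $\theta_n$ is a worst case over step sizes, and we have not determined the threshold of PGA at a single prescribed pair of step sizes. Our results also do not cover ordinary gradient ascent on softmax logits or on neural network weights.

## A Exact thresholds: details

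**Notation.** Instructors with the same goal $a$ at observation $o$ have the same row there. We call it $x^t_{o,a}$. With $\eta_{t,o}=\alpha_tp(o)/N\le\alpha_t$, it evolves by

$$
x^0_{o,a}=q_o,\qquad x^{t+1}_{o,a}=P\big(x^t_{o,a},\ \eta_{t,o}E^t(a\mid\cdot)\big). \tag{2}
$$

We call $E^t(a\mid\cdot)$ the *payoff vector* of goal $a$, and drop subscripts on $\eta$ when they are clear. Let $w(o,a)=p(o)\,|\{k:g_k(o)=a\}|/N$. These weights sum to $1$, and the executor's gradient is

$$
G^t(m,a):=\frac{\partial J}{\partial E(a\mid m)}=\sum_ow(o,a)\,x^t_{o,a}(m). \tag{3}
$$

Balance means that $w(o,a)=p(o)/n$. For a set $S$ we write $x(S)=\sum_{j\in S}x_j$. Given $\theta\ge1/2$, we write $\varepsilon=1-\theta$ and $\gamma=2\theta-1$.

A PGA step has the form $x_j^+=(x_j+u_j-\lambda)_+$, where the *offset* $\lambda$ makes the entries sum to $1$. Necessarily $\min u\le\lambda\le\max u$, since otherwise the sum would be too large or too small.

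**Lemma 1.** *Let $x^+=P(x,u)$ and $c\ge0$.*

*(i) Under either rule, $u_m\ge\max u-c$ implies $x_m^+\ge x_m-c$, and $u_m\le\min u+c$ implies $x_m^+\le x_m+c$. In particular, a row supported on maximizers of $u$ does not move.*

*(ii) Suppose $u_m\ge u_j+c$ for all $j\ne m$. Under PGA, $x^+_m\ge\min\{1,x_m+c/2\}$. Under EG with $x_m>0$, each ratio $x_j/x_m$ with $j\ne m$ is multiplied by at most $e^{-c}$.*

*Proof.* For PGA, (i) follows from the range of $\lambda$. For EG, a coordinate equal to $0$ or $1$ does not move. Otherwise its log-odds falls, or respectively rises, by at most $c$, and the logistic function is $1$-Lipschitz.

Part (ii) is immediate for EG. For PGA, coordinate $m$ gains $D=u_m-\lambda\ge0$. Suppose $D<c/2$ and $x_m^+<1$. Every $j\ne m$ has $u_j-\lambda\le D-c<0$, so no other coordinate gains. Some other coordinate remains positive, and it loses at least $c-D>D$. This contradicts conservation of mass. ∎

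### Projected gradient ascent: Proof of Proposition 1

The next two lemmas bound the correct use of a message from below and its incorrect use from above. In both, $\eta_t\ge0$ and $\tau_t=\sum_{s<t}\eta_s$.

**Lemma 2.** *Under PGA, let $x^0=q$ and $x^{s+1}=P(x^s,\eta_su^s)$, where $u^s_m\ge u^s_j+\gamma$ for all $j\ne m$ and $s<t$. Then there is a set $K\subseteq[n]\setminus\{m\}$, of some size $k$, such that*

$$
x_m^t-q_m\ \ge\ \frac{1-q_m-q(K)}{k+1}+\frac{k}{k+1}\,\gamma\tau_t .
$$

*Proof.* We use the running-minimum solution of a reflected recursion, as in Lindley (1952). Put $h_s=x_m^s-q_m-\gamma\tau_s$, so that $h_0=0$. Let $\lambda_s$ be the offset at step $s$. Coordinate $m$ has the largest payoff and gains exactly $\eta_su_m^s-\lambda_s$. Hence $h_{s+1}-h_s\ge\eta_su^s_j-\lambda_s$ for $j\ne m$, which gives

$$
x_j^{s+1}-h_{s+1}\le\max\{x_j^s-h_s,\ -h_{s+1}\}.
$$

Now let $s$ minimize $h$ on $\{0,\dots,t\}$, and put $\ell=-h_s$. Iterating the last inequality yields $x_j^s+\ell\le\max\{q_j,\ell\}$, that is, $x_j^s\le(q_j-\ell)_+$. Take $K=\{j\ne m:q_j>\ell\}$. Summing the coordinates of $x^s$ gives

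$$
1\le q_m+\gamma\tau_s-\ell+q(K)-k\ell .
$$

Since $\tau_s\le\tau_t$, we obtain $(k+1)\ell\le\gamma\tau_t-(1-q_m-q(K))$. Substitute this into $x_m^t-q_m=\gamma\tau_t+h_t\ge\gamma\tau_t-\ell$. ∎

**Lemma 3.** *Under PGA, let $y^0=q$ and $y^{s+1}=P(y^s,\eta_sv^s)$, where $v^s_a\ge\theta$ and $0\le v^s_j\le\varepsilon$ for all $j\ne a$ and $s<t$. Let $S$ contain $a$ but not $m$, and put $r=|S|+1$. Then*

$$
y_m^t-q_m\ \le\ \frac{1-q_m-q(S)}{r}+\Big(\varepsilon-\frac1r\Big)_+\tau_t .
$$

*Proof.* Let $\Phi(y)=(r-1)y_m-y(S)$. Consider one step, with size $\eta$ and offset $\lambda$.

If $\lambda>\eta\varepsilon$, no coordinate other than $a$ increases. So $y_m$ does not increase and $y(S)$ does not decrease, and $\Phi$ does not increase.

If $\lambda\le\eta\varepsilon$, the change in $y_m$ is at most $\eta\varepsilon-\lambda$, and the change in $y(S)$ is at least $\eta\theta-(r-1)\lambda$. The offsets cancel, and the change in $\Phi$ is at most $\eta((r-1)\varepsilon-\theta)=\eta(r\varepsilon-1)$.

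Summing over steps and using $y^t(S)\le1-y^t_m$ gives

$$
ry_m^t-1\le\Phi(y^t)\le(r-1)q_m-q(S)+(r\varepsilon-1)_+\tau_t .
$$

This rearranges to the claim. ∎

The rates in the two lemmas are related by the following identity, valid for $r\ge2$:

$$
f_r(\theta):=\frac{r-2}{r-1}\,\gamma-\Big(\varepsilon-\frac1r\Big)=\frac{3r-5}{r-1}\,(\theta-\theta_r). \tag{4}
$$

**Lemma 4.** *Let $E^0,\dots,E^{t-1}$ be any executors of accuracy at least $\theta_n$, and define rows by (2) under PGA. Then $x^t_{o,m}(m)\ge x^t_{o,a}(m)$ for all $o,m,a$.*

*Proof.* Let $a\ne m$ and $\theta=\theta_n$. The payoff vectors of goal $m$ satisfy the hypothesis of Lemma 2, and those of goal $a$ satisfy the hypothesis of Lemma 3. Take $K$ from Lemma 2 and apply Lemma 3 with $S=K\cup\{a\}$. Then $2\le r\le n$ and $k+1\le r\le k+2$.

The constant terms satisfy

$$
0\le\frac{1-q_m-q(S)}r\le\frac{1-q_m-q(K)}{k+1}.
$$

By (1) we have $\theta\ge\theta_r$. So (4) and $\gamma\ge0$ give

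$$
\frac k{k+1}\,\gamma\ \ge\ \frac{r-2}{r-1}\,\gamma\ \ge\ \Big(\varepsilon-\frac1r\Big)_+ .
$$

The lower bound of Lemma 2 is therefore at least the upper bound of Lemma 3. ∎

We now prove the proposition by induction on $t$. Suppose that no $E^s(m\mid m)$ has decreased up to time $t$. By Lemma 4, balance and (3), $G^t(m,m)\ge G^t(m,a)$ for all $a$. Lemma 1(i) then gives $E^{t+1}(m\mid m)\ge E^t(m\mid m)$.

It follows that $E^t(a\mid a)-E^t(a\mid j)\ge\gamma_0$ for all $t$ and $j\ne a$. By Lemma 1(ii), all instructors are literal once $\sum_{s<t}\alpha_s\ge2N/(\gamma_0p_{\min})$, and they remain so. From then on $G^t(m,\cdot)=e_m/n$. Thus $E^t(m\mid m)$, which exceeds $1/2$, gains at least $\beta_t/(2n)$ per step until it reaches $1$. This proves finite convergence and the stated bound.

For the flow we use a standard fact about projected dynamical systems (see Dupuis and Nagurney, 1993). For a Lipschitz vector field on a compact convex polytope, the projected flow exists, is unique, and depends continuously on its initial point. It is the limit of the projected Euler iterates, uniformly on bounded time intervals. Letting $\alpha=\beta\to0$ shows that the flow is monotone and is literal from time $2N/(\gamma_0p_{\min})+n$ on. ∎

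### Exponentiated gradient: Proof of Proposition 2

Let $\theta=\operatorname{acc}(E^0)$, and suppose inductively that $E^0,\dots,E^t$ have accuracy at least $\theta$. Fix $o$. An instructor with reward vector $r=R_k(o,\cdot)$ has, at time $t$, the row

$$
x_r(j)\propto q_o(j)e^{z_r(j)},\qquad z_r(j)=\sum_{s<t}\eta_{s,o}\sum_bE^s(b\mid j)\,r_b .
$$

Fix $a\ne m$. Suppose $r_m>r_a$, and let $r'$ be $r$ with these two entries exchanged. For $j\ne m$,

$$
[z_r(m)-z_r(j)]-[z_{r'}(m)-z_{r'}(j)]=(r_m-r_a)\sum_{s<t}\eta_{s,o}D_j^s,
$$

where

$$
D_j^s=E^s(m\mid m)-E^s(a\mid m)-E^s(m\mid j)+E^s(a\mid j).
$$

If $j=a$, then $D_j^s\ge4\theta-2\ge0$. Otherwise $n\ge3$, and $D_j^s\ge3\theta-2\ge0$. Every ratio $x_r(j)/x_r(m)$ is therefore at most $x_{r'}(j)/x_{r'}(m)$, so $x_r(m)\ge x_{r'}(m)$.

By exchangeability, the tasks with $r_m\ne r_a$ at $o$ split into pairs $(r,r')$. Each pair contributes

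$$
\frac{p(o)}N(r_m-r_a)\big(x_r(m)-x_{r'}(m)\big)\ge0
$$

to $\partial J/\partial E(m\mid m)-\partial J/\partial E(a\mid m)$, and the remaining tasks contribute zero. Lemma 1(i) gives $E^{t+1}(m\mid m)\ge E^t(m\mid m)$, completing the induction.

For goal rewards, message $a$ always leads the payoff vector of goal $a$ by at least $\gamma>0$. Lemma 1(ii) and full support give $x^t_{o,a}\to e_a$. Hence $G^t(m,\cdot)\to e_m/n$, and Lemma 1(ii) gives $E^t(m\mid m)\to1$. ∎

### When drift is permanent

All our lower bounds end with the same local stability argument. For $a\ne m$, put

$$
\delta_t=1-E^t(a\mid m),\qquad \Gamma_t=G^t(m,a)-\max_{b\ne a}G^t(m,b).
$$

**Lemma 5.** *Consider any tasks and either rule, with constant step sizes $\alpha,\beta>0$ from step $T$ on. Suppose that for some $c>0$,*

$$
\Gamma_T>2c,\qquad \delta_T<\delta^*(c):=\min\Big\{\frac12,\ \frac{c}{2\alpha+4\alpha/(\beta c)}\Big\}. \tag{5}
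$$

*Then $\delta_{T+s}\le2\delta_Te^{-\beta cs/2}$ for all $s\ge0$.*

*Proof.* The payoff of message $m$ is within $\delta_t$ of the maximum for goal $a$, and within $\delta_t$ of the minimum for every other goal. By Lemma 1(i) and (3), $\Gamma_{t+1}\ge\Gamma_t-\alpha\delta_t$.

Suppose $\Gamma_t\ge c$ for $T\le t<T+s$, and apply Lemma 1(ii) at these steps. Under PGA, $\delta_{t+1}\le(\delta_t-\beta c/2)_+\le\delta_te^{-\beta c/2}$. Under EG, the odds $\delta_t/(1-\delta_t)$ start at most $2\delta_T$ and are multiplied by at most $e^{-\beta c}$ per step. In both cases the claimed bound holds through time $T+s$. Consequently

$$
\Gamma_{T+s}\ge\Gamma_T-\frac{2\alpha\delta_T}{1-e^{-\beta c/2}}\ge\Gamma_T-2\alpha\delta_T\Big(1+\frac2{\beta c}\Big)>c,
$$

and the induction continues. ∎

Say that an initialization **locks** if its run satisfies (5) for some $T$ and $c$. In particular, it locks if $\delta_T=0$ and $\Gamma_T>0$. Both updates are continuous on the closed simplex, so the locking initializations form a relatively open set.

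To prove robust drift above a given level, it therefore suffices to find one locking initialization of higher accuracy. That initialization may contain zeros, since every neighborhood of it contains an open set of full-support initializations. For Propositions 3(a), 3(b) and 4, we construct one of accuracy exactly $\theta$ for each $\theta>1/2$ in the stated range.

### Sharpness: Proof of Proposition 3

Throughout, $m=1$ and $a=2$.

**Part (a).** Let $1/2<\theta<\theta_n$, so that $\varepsilon>1/3\ge1/n$. Take $0<\alpha\le1/(2n)$, let every $q_o$ be uniform on $\{3,\dots,n\}$, and set

$$
E^0(\cdot\mid1)=\theta e_1+\varepsilon e_2,\qquad E^0(\cdot\mid j)=\theta e_j+\varepsilon e_1\quad(j\ge2).
$$

By balance, each $G^0(j,\cdot)$ is constant, so $E^1=E^0$. The first two instructor steps therefore use the same payoffs. In these steps each of messages $3,\dots,n$ loses at most $2\alpha<1/(n-2)$, and so stays positive. In each step:

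- Goal $1$ has payoff vector $(\theta,\varepsilon,\dots,\varepsilon)$. Message $2$ stays at zero, and message $1$ gains $\eta_o\gamma(n-2)/(n-1)$.
- Goal $2$ has payoff vector $(\varepsilon,\theta,0,\dots,0)$. The offset is $\eta_o/n$, and message $1$ gains $\eta_o(\varepsilon-1/n)$.
- For any other goal, message $1$ has payoff zero and stays at zero.

By (4), for $t=1,2$,

$$
\Gamma_t=-f_n(\theta)\,\frac tn\sum_op(o)\eta_o>0 .
$$

If $\beta\ge2/\Gamma_1$, Lemma 1(ii) gives $\delta_2=0$, so the initialization locks.

The large executor step can be avoided by varying the schedule. If the instructors pause after their first step, $\Gamma_t$ stays fixed while arbitrarily small executor steps bring $\delta_t$ to zero. Lemma 5 then applies when joint training resumes.

**Part (b).** Let $1/2<\theta<2/3$, and choose $\gamma'$ with $\gamma<\gamma'<\varepsilon$. Fix an observation $o^*$, and put $\eta=\alpha p(o^*)/N$ and $\kappa=\beta p(o^*)/n$. We will choose integers $L$ and then $T$ large.

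Let $q_{o^*}$ be supported on $\{1,3\}$, with odds $e^{-\eta\varepsilon T}$ for message $1$. Let $q_o=e_3$ for all other $o$. Set

$$
E^0(\cdot\mid1)=\theta e_1+\varepsilon e_2,\qquad E^0(\cdot\mid3)=\theta e_3+\varepsilon e_1,
$$

and $E^0(\cdot\mid j)=e_j$ otherwise. EG preserves all these supports. Write

$$
X_t=x^t_{o^*,1}(1),\quad Y_t=x^t_{o^*,2}(1),\quad U_t=E^t(1\mid1),\quad V_t=E^t(1\mid3).
$$

With $\operatorname{logit}z=\log\frac z{1-z}$, the one-step changes are

$$
\begin{aligned}
\Delta\operatorname{logit}X_t&=\eta(U_t-V_t), &\qquad \Delta\operatorname{logit}U_t&=\kappa(X_t-Y_t),\\
\Delta\operatorname{logit}Y_t&=\eta(1-U_t), & \Delta\operatorname{logit}V_t&=\kappa\big(x^t_{o^*,3}(1)-X_t\big)\ge-\kappa X_t .
\end{aligned}
$$

Put $\sigma=(T+L+1)\,e^{\eta\gamma'L-\eta(\varepsilon-\gamma')T}$, which tends to $0$ as $T\to\infty$ with $L$ fixed. Since $0<\theta-\gamma'<\varepsilon$, for large $T$ we have

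$$
\sigma<\tfrac14,\qquad\operatorname{logit}\varepsilon-\kappa\sigma\ge\operatorname{logit}(\theta-\gamma').
$$

We claim that $U_t\le\theta$ and $V_t\ge\theta-\gamma'$ for all $t\le T+L$. If this holds before time $t$, then for $s\le t$,

$$
\operatorname{logit}X_s\le\eta(\gamma's-\varepsilon T),\qquad\operatorname{logit}Y_s\ge\eta\varepsilon(s-T).
$$

Thus $X_s\le Y_s$, which gives $U_t\le\theta$. Also $\sum_{s\le t}X_s\le\sigma$, which gives $V_t\ge\theta-\gamma'$. The claim follows by induction.

The same bounds show that $Y_t\ge1/2$ for $T\le t\le T+L$. Goals $b\ge3$ get payoff zero from message $1$, so they use it with probability at most $X_0\le\sigma$. Since $\delta_t=U_t$, we conclude that

$$
\Gamma_{T+L}\ge\frac{p(o^*)}n\Big(\frac12-\sigma\Big)>\frac{p(o^*)}{4n},\qquad\operatorname{logit}\delta_{T+L}\le\operatorname{logit}\theta+\frac\kappa4-\frac{\kappa L}2 .
$$

Take $c=p(o^*)/(8n)$. Choose $L$ so that the second bound forces $\delta_{T+L}<\delta^*(c)$, and then choose $T$ as above. The initialization locks.

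**Part (c).** Let every $q_o=e_3$, and set

$$
E^0(\cdot\mid1)=E^0(\cdot\mid2)=\tfrac12(e_1+e_2),\qquad E^0(\cdot\mid3)=\tfrac12(e_1+e_3),\qquad E^0(\cdot\mid j)=e_j\quad(j\ge4).
$$

We claim that the following hold at all times.

1. Executor rows $1$ and $2$ both equal $(1-y)e_1+ye_2$ for some $y\ge1/2$. The other executor rows are unchanged.
2. Goals $1$ and $3$ use only message $3$. A goal $j\ge4$ uses only messages $3$ and $j$. The row of goal $2$ at $o$ has the form $(z_o,z_o,1-2z_o,0,\dots,0)$.

Assume both statements at time $t$. Message $3$ maximizes the payoff of goals $1$ and $3$, and a goal $j\ge4$ has payoff vector $e_j$. Lemma 1(i) therefore preserves the stated supports. Goal $2$ has payoff vector $(y,y,0,\dots,0)$, so $z_o$ becomes $\min\{1/2,\ z_o+\eta_oy/3\}$. This preserves statement 2.

For the executor, $G^t(3,1)=G^t(3,3)=1/n$, which is the largest possible value, so row $3$ does not move. For $j\ge4$, $G^t(j,\cdot)$ is a nonnegative multiple of $e_j$, so row $j$ does not move. Finally, $G^t(1,\cdot)=G^t(2,\cdot)$ is a nonnegative multiple of $e_2$. This preserves statement 1.

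After $\lceil3N/(\alpha p_{\min})\rceil$ steps, every $z_o$ equals $1/2$, and $\Gamma_t=1/(2n)$ from then on. After $\lceil2n/\beta\rceil$ more steps, $\delta_t=0$ by Lemma 1(ii). So the initialization locks. Its accuracy is $1/2$, and mixing $E^0$ slightly with the identity matrix gives a locking initialization of higher accuracy.

For the flow, let $\alpha=\beta\to0$. At time $3N/p_{\min}+2n+1$, the flow from our initialization has $\Gamma=1/(2n)$ and $\delta=0$. Take $c=1/(8n)$, and let $\bar\delta>0$ be the value of $\delta^*(c)$ at $\alpha=\beta=1$. Then $\delta^*(c)\ge\bar\delta$ whenever $\alpha=\beta\le1$.

By continuity, the flow from any nearby initialization has $\Gamma>2c$ and $\delta<\bar\delta$ at the same time. Its Euler approximations therefore satisfy (5) for all sufficiently small steps. The exponential bound of Lemma 5 passes to the limit, so $\delta\to0$ along the flow. ∎

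### Unbalanced tasks: Proof of Proposition 4

Choose $o^*$ at which $w(o^*,\cdot)$ is not constant. Let $B$ be its set of maximizers, $w^*$ its maximum, and $w'<w^*$ its largest value outside $B$. Pick $a\in B$ and $m\notin B$. For $1/2<\theta<1$, set

$$
E^0(\cdot\mid m)=\theta e_m+\varepsilon e_a,\qquad E^0(\cdot\mid j)=e_j\quad(j\ne m),\qquad q_o=e_a\quad(o\ne o^*).
$$

It remains to choose $q_{o^*}$ and to show that ties within $B$ break in favor of $a$.

**Exponentiated gradient.** Let $q_{o^*}$ put mass $1-\zeta$ on $m$ and spread mass $\zeta>0$ evenly over $B\setminus\{a\}$, where $(1-\zeta)w^*>w'$. If $B=\{a\}$, take $\zeta=0$ instead. All supports are preserved during training.

Within the support of $q_{o^*}$, only message $m$ has positive payoff for goal $a$. Hence $G^t(m,a)\ge(1-\zeta)w^*$ for all $t$. Also $G^t(m,b)\le w'$ for $b\notin B$. Executor row $m$ is supported on $\{m,a\}$ and $m\notin B$, so $\delta_t\to0$.

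A goal $b\in B\setminus\{a\}$ always has payoff vector $e_b$, and $q_{o^*}(b)>0$, so $G^t(m,b)\to0$. Therefore $\liminf_t\Gamma_t>0$, and the initialization locks.

**Projected gradient ascent.** Let $q_{o^*}=e_m$ and $0<\alpha<(w^*-w')/2$. Instructor coordinates move by at most $\alpha$ per step. So for $t\le2$, every $x^t_{o^*,b}(m)$ is positive, and $G^t(m,a)>G^t(m,b)$ for all $b\notin B$.

Now let $b\in B\setminus\{a\}$ and $t\in\{0,1\}$. Messages $j\notin\{m,a\}$ are initially unused, so $E^t(\cdot\mid j)=e_j$. Since $G^0(m,a)=G^0(m,b)$ and projection preserves the order of coordinates,

$$
E^t(b\mid m)\le E^t(a\mid m),\quad\text{with strict inequality at }t=0. \tag{6}
$$

In particular, $E^t(b\mid m)\le1/2$.

The payoff of goal $a$ vanishes outside $\{m,a\}$, so $x_{o^*,a}$ stays supported on those two messages. At step $t$, its mass on $m$ therefore falls by at most $\eta_{o^*}(1-E^t(a\mid m))/2$.

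The initial payoff vector of goal $b$ is $e_b$. So $x^t_{o,b}$ is supported on $\{j,b\}$, where $j=m$ if $o=o^*$ and $j=a$ otherwise. The total mass on these two messages cannot increase, so the offset at step $t$ satisfies

$$
\lambda\ge\eta_o\big(1+E^t(b\mid j)\big)/2 .
$$

At $o^*$, the mass on $m$ thus falls by at least $\eta_{o^*}(1-E^t(b\mid m))/2$. At any other observation, $\lambda\ge\eta_o/2\ge\eta_oE^t(b\mid m)$, so the mass on $m$ stays zero.

Together with (6), these bounds give $G^t(m,a)>G^t(m,b)$ for $t=1,2$. Hence $\Gamma_1,\Gamma_2>0$ for every $\beta$. The value $\Gamma_1$ does not depend on $\beta$. Taking $\beta\ge2/\Gamma_1$ gives $\delta_2=0$, so the initialization locks. ∎

## B Synonyms and sampled rewards: details

### Frank–Wolfe instructors: Proof of Proposition 5

While accuracy exceeds $1/2$, every maximizer of $E^t(a\mid\cdot)$ lies in $\mu^{-1}(a)$. Put $\pi_t=\prod_{s<t}(1-\alpha_s)$, which tends to zero. If accuracy has exceeded $1/2$ up to time $t$, then

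$$
x^t_{o,a}=\pi_tq_o+(1-\pi_t)\nu_a^t
$$

for a distribution $\nu^t_a$ on $\mu^{-1}(a)$ that does not depend on $o$. By balance, whenever $\mu(m)=a\ne b$,

$$
G^t(m,a)-G^t(m,b)=(1-\pi_t)\,\nu^t_a(m)/n\ge0 . \tag{7}
$$

Lemma 1(i) and induction now give monotonicity.

For fixed $a$, the gaps (7) sum over $m\in\mu^{-1}(a)$ to $(1-\pi_t)/n$. Since $\sum_t\beta_t=\infty$, the $\beta_t$-weighted sum of gaps diverges for at least one such $m$. Lemma 1(ii) then gives $\max_mE^t(a\mid m)\to1$.

Let $r_t=\sum_{m\in\mu^{-1}(a)}x^t_{o,a}(m)E^t(a\mid m)$, which is a lower bound on the reward for goal $a$ at $o$. By monotonicity,

$$
1-r_{t+1}\le(1-\alpha_t)(1-r_t)+\alpha_t\big(1-\max_mE^t(a\mid m)\big).
$$

The last bracket tends to zero and $\sum_t\alpha_t=\infty$, so $r_t\to1$. Hence $J\to1$. ∎

### Inexact gradients: Proof of Proposition 6

We first show by induction that $\operatorname{acc}(E^t)\ge\theta_n+\rho-t\rho/(2T_1)$ for $t\le T_1$. Assume this through some time $t<T_1$. Define reference rows $x^t_{o,a}$ by the exact recursion (2), driven by the executors that actually occurred. Euclidean projection is nonexpansive, so

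$$
\big\|I_k^t(\cdot\mid o)-x^t_{o,g_k(o)}\big\|_2\le\xi(1+\alpha t).
$$

Lemma 4 applies to the reference rows. The estimated executor gradient $\hat G^t$ therefore satisfies

$$
\hat G^t(m,m)\ge\hat G^t(m,a)-2\xi(2+\alpha T_1)\qquad\text{for all }m,a.
$$

By Lemma 1(i), $E^t(m\mid m)$ falls by at most $2\beta\xi(2+\alpha T_1)\le\rho/(2T_1)$. This completes the induction.

While accuracy is at least $1/2+\rho/2$, the correct message leads each estimated instructor gradient by at least $\rho p_{\min}/N-2\xi\ge\rho p_{\min}/(2N)$. By Lemma 1(ii), the instructors are literal at time $T_1$ and remain literal while this accuracy bound holds.

When the instructors are literal, action $m$ leads $\hat G^t(m,\cdot)$ by at least $1/n-2\xi\ge1/(2n)$, because balance implies $N\ge n$. So from time $T_1$ on, each $E^t(m\mid m)$ gains at least $\beta/(4n)$ per step until it reaches $1$. The policies are literal at time $T$.

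For the sampling claim, an episode draws a uniform task and an observation from $p$. At each step, play two batches of $b$ independent episodes:

- In the first, the message is uniform and the action is drawn from $E^t$. The variable $n\cdot\text{reward}\cdot\mathbf 1[\text{task }k,\text{ observation }o,\text{ message }m]$ has mean $\partial J/\partial I_k(m\mid o)$.
- In the second, the message is drawn from the task's instructor and the action is uniform. The variable $n\cdot\text{reward}\cdot\mathbf 1[\text{message }m,\text{ action }a]$ has mean $\partial J/\partial E(a\mid m)$.

These variables lie in $[0,n]$. Conditionally on the past, Hoeffding's (1963) inequality shows that a batch mean errs by more than $\xi/\sqrt n$ with probability at most $2e^{-2b\xi^2/n^3}$. There are at most $2Nn|O|$ gradient entries per step. A union bound over $T$ steps shows that

$$
b=\left\lceil\frac{n^3}{2\xi^2}\log\frac{4TNn|O|}{\varphi}\right\rceil
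$$

keeps every row's error within $\xi$ with probability at least $1-\varphi$. ∎
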